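\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}\def\RR{\mathbb{R}}
\def\bA{\mathbf{A}}\def\bK{\mathbf{K}}\def\bM{\mathbf{M}}\def\bT{\mathbf{T}}
\def\bW{\mathbf{W}}\def\bZ{\mathbf{Z}}
\def\ba{\mathbf{a}}\def\bb{\mathbf{b}}\def\bd{\mathbf{d}}\def\be{\mathbf{e}}
\def\bh{\mathbf{h}}\def\bi{\mathbf{i}}\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}
\def\bx{\mathbf{x}}\def\by{\mathbf{y}}\def\bz{\mathbf{z}}\def\bone{\mathbf{1}}
\def\bSigma{\boldsymbol{\Sigma}}\def\bDelta{\boldsymbol{\Delta}}
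\def\bXi{\boldsymbol{\Xi}}\def\bdelta{\boldsymbol{\delta}}
\def\cE{\mathcal{E}}\def\cF{\mathcal{F}}\def\cN{\mathcal{N}}\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}\def\cS{\mathcal{S}}\def\cT{\mathcal{T}}\def\cV{\mathcal{V}}
\def\Net{\mathsf{Net}}\def\Id{\mathrm{Id}}\def\GOE{\mathrm{GOE}}
\def\Fro{\mathrm{F}}\def\op{\mathrm{op}}\def\ind{\mathbb{I}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[A short proof of universality for non-separable AMP]
{A Short Proof of Universality for Non-Separable Approximate Message Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lovig, Wang, and Fan proved that the state evolution of Approximate Message
Passing (AMP) holds for Wigner matrices when the non-linearities are polynomials
whose tensors have the Bounded Composition Property (BCP), or Lipschitz functions
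approximable by such polynomials. We give a short, self-contained proof of both
theorems. One cumulant estimate shows that tensor networks in a Wigner matrix are
bounded, concentrated, and universal. One integration by parts then identifies
their means. The proof uses no Gaussian conditioning, no stability estimates for
polynomials, and no random perturbation of the algorithm. It also shows that the
uniform lower bounds assumed for the state evolution covariances are unnecessary.
\end{abstract}

\maketitle

\section{Introduction}

Approximate Message Passing (AMP) algorithms \cite{DMM} are iterative methods
whose behavior on high-dimensional random data can be predicted exactly. For a
symmetric matrix $\bW\in\RR^{n\times n}$, they take the form
\begin{equation}\label{eq:AMP}
\bz_t=\bW\bu_t-\sum_{s=1}^{t-1}b_{ts}\bu_s,\qquad
\bu_{t+1}=f_t(\bz_1,\ldots,\bz_t).
\end{equation}
The prediction, called \emph{state evolution}, is that $(\bz_1,\ldots,\bz_t)$
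behaves like a Gaussian matrix with i.i.d.\ rows when the coefficients $b_{ts}$
are chosen correctly.

For Gaussian $\bW$, state evolution was proved by conditioning on past iterates,
in \cite{Bolt,BM} for \emph{separable} functions $f_t$, which act row by row, and
in \cite{BMN} for general Lipschitz functions. Reeves \cite{Reeves} has since
treated the latter case by an explicit coupling. For non-Gaussian $\bW$ and
separable $f_t$, there are proofs by moment and diagram expansions
\cite{BLM,WZF,Kogan,GJKP}, by interpolation \cite{CL}, and by leave-one-out and
cavity arguments \cite{BHX,DGPZ}.

When $\bW$ is non-Gaussian and $f_t$ is non-separable, state evolution can fail.
Lovig, Wang, and Fan \cite{LWF} identified a sufficient condition, the Bounded
Composition Property (BCP), and verified it for local, anisotropic, and spectral
denoisers. Their proof, which is the only one we know of, has four parts:
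\begin{itemize}
\item a conditioning argument for Gaussian $\bW$, with poly-logarithmic errors in
$\ell_2$;
\item a proof, by hypercontractivity, that BCP polynomials are stable under such
errors;
\item a comparison of means between Gaussian and non-Gaussian $\bW$ by M\"obius
inversion, followed by a separate fourth-moment computation;
\item a polynomial approximation of Lipschitz functions, with added Gaussian noise
to keep the covariances non-singular.
\end{itemize}

\subsection{Main results}

We give a new proof of the two main theorems \cite[Theorems 2.9 and 2.12]{LWF},
stated below under weaker hypotheses as Theorems \ref{thm:poly} and \ref{thm:lip}.
The proof has three steps.
\begin{enumerate}
\item Every cumulant of a connected even tensor network in $\bW$ is $O(n)$, and is
within $O(\sqrt n)$ of its Gaussian value. This one estimate gives moment bounds,
almost-sure concentration, and universality.
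\item It remains to compute means for Gaussian $\bW$. Integration by parts gives
Stein's identity for the iterates, except that partial derivatives are replaced by
responses to external fields. The two agree for the most recent iterate, and this
is enough to run an induction. This step replaces the first two parts above.
\item Since step (2) allows singular covariances, the Lipschitz theorem follows by
a direct approximation, without added noise.
\end{enumerate}

No result of \cite{LWF} is used. Besides elementary facts, we need Gaussian
integration by parts, the Leonov--Shiryaev formula \eqref{eq:LS}, and, in step (3)
only, the standard bound \eqref{eq:norm} for $\|\bW\|_\op$. We do not revisit the
examples of \cite{LWF}, its quantitative coupling for Gaussian matrices, or the
block embedding by which it deduces the rectangular case from these two theorems.

Several ideas are borrowed. From \cite{LWF} we take the expansion of the iterates
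into tensor networks, and the device of doubling a network by Cauchy--Schwarz and
counting its components. Step (3) follows the scheme of \cite{DLS,WZF,LWF}.
Cumulant expansions are standard for Wigner matrices; see e.g.\ \cite{BMG}.
Response functions come from dynamical mean-field theory \cite{CCM,DGPZ}. Stein's
method and Gaussian integration by parts have been applied to separable AMP in
\cite{GSS,BHX}, and orthogonalizing an iterate against its predecessors is
familiar from \cite{Bolt,BM}. What we believe to be new is the induction in step
(2), which never computes a response matrix, and the reduction of all moment
estimates under the BCP to step (1).

\subsection{Notation and conventions}

Entries are written $\bv[i]$, $\bM[i,j]$, and so on. We abbreviate
$\bx_{1:t}=(\bx_1,\ldots,\bx_t)\in\RR^{n\times t}$, and write $\be_j$ for the
standard basis vectors and $\bone$ for the all-ones vector. Inner products, norms,
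and traces are normalized as
\[\ip{\bx}{\by}=n^{-1}\bx^\top\by,\qquad \|\bx\|_n=n^{-1/2}\|\bx\|_\Fro,\qquad
\tr=n^{-1}\Tr.\]
For $g:\RR^{n\times t}\to\RR^n$, the $n\times n$ Jacobian in the $s$-th column is
$\partial_sg$. A function of $t=0$ columns is a constant, and a function of
$\bx_{1:s}$ is also regarded as a function of $\bx_{1:t}$ for $t>s$. The law
$\cN(0,\bSigma\otimes\Id_n)$ has $n$ i.i.d.\ rows distributed as $\cN(0,\bSigma)$.
Functions, tensors, and coefficients may depend on $n$, while the number of
iterations $T$ is fixed.

\section{Universality of symmetric AMP}\label{sec:results}

We recall the setting of \cite{LWF}. The algorithm \eqref{eq:AMP} is specified by
deterministic functions $f_t:\RR^{n\times t}\to\RR^n$ for $0\leq t<T$, where the
constant $f_0=\bu_1$ is the initialization.

\begin{definition}[State evolution]\label{def:SE}
Define $\bSigma_t\in\RR^{t\times t}$, $\bZ_{1:t}\sim\cN(0,\bSigma_t\otimes\Id_n)$,
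and the Onsager coefficients recursively by
\[\bSigma_t[r,s]=\EE\ip{f_{r-1}(\bZ_{1:r-1})}{f_{s-1}(\bZ_{1:s-1})},\qquad
b_{t+1,s}=\EE\tr\partial_sf_t(\bZ_{1:t})\qquad(1\leq r,s\leq t).\]
\end{definition}

Thus $\bSigma_t$ is the upper-left block of $\bSigma_T$. These quantities need not
converge as $n\to\infty$.

\begin{assumption}\label{as:W}
$\bW$ is symmetric, and its entries $\bW[i,j]$ for $i\leq j$ are independent and
centered. They satisfy $\EE\bW[i,j]^2=1/n$ for $i<j$, and
$\EE|\bW[i,j]|^k\leq C_kn^{-k/2}$ for all $i\leq j$ and $k\geq2$, with constants
$C_k$ independent of $n$.
\end{assumption}

The Gaussian case with diagonal variance $2/n$ is denoted $\GOE(n)$.

\subsection{State evolution and universality for polynomial AMP}

It is convenient to draw summation indices as vertices and tensors as edges of a
hypergraph.

\begin{definition}\label{def:BCP}
A {\bf network} $G$ has a finite non-empty vertex set $\cV$ and a finite list of
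edges $\cE$, both independent of $n$. An edge of order $k\geq1$ is a tuple
$e=(v_1,\ldots,v_k)$ of vertices, with repetitions allowed, and it carries a label
$\bT_e\in(\RR^n)^{\otimes k}$. Writing $\bi_e=(i_{v_1},\ldots,i_{v_k})$, the
{\bf value} of $G$ is
\[\val(G)=\sum_{\bi\in[n]^{\cV}}\ \prod_{e\in\cE}\bT_e[\bi_e].\]
The degree of a vertex is its total number of occurrences in the edges, and $G$ is
{\bf even} if all degrees are even. Connectivity is that of the hypergraph
$(\cV,\cE)$.

A set $\cT$ of deterministic tensors of bounded order has the {\bf Bounded
Composition Property (BCP)} if $\val(G)=O(n)$ for every connected even network
$G$, uniformly over choices of its labels from $\cT$.
\end{definition}

This is the BCP of \cite[Definitions 2.5 and A.1]{LWF}, whose bipartite graphs are
the incidence graphs of these hypergraphs. We also allow a single vertex with no
edges, which has value $n$. We may assume that $\cT$ contains the zero tensors.

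\begin{definition}\label{def:rep}
A set $\cP=\bigsqcup_{t=0}^T\cP_t$ of polynomial maps, those in $\cP_t$ being from
$\RR^{n\times t}$ to $\RR^n$, is {\bf BCP-representable} if there are a constant
$D$ and a set $\cT$ with the BCP such that every $p\in\cP_t$ can be written as
\[p(\bx_{1:t})=\bT^{(0)}+\sum_{d=1}^D\ \sum_{\sigma:[d]\to[t]}
\bT^{(\sigma)}[\bx_{\sigma(1)},\ldots,\bx_{\sigma(d)},\,\cdot\,],
\qquad\bT^{(0)},\bT^{(\sigma)}\in\cT.\]
Here $\bT^{(\sigma)}$ has order $d+1$, and its first $d$ indices are contracted
with the given vectors.
\end{definition}

\begin{theorem}\label{thm:poly}
Let $\phi=\ip{\phi_1}{\phi_2}$, where $\phi_1,\phi_2:\RR^{n\times T}\to\RR^n$.
Suppose that $\{f_0,\ldots,f_{T-1},\phi_1,\phi_2\}$ is BCP-representable and that
Assumption \ref{as:W} holds. Then the iterates \eqref{eq:AMP} satisfy
\begin{equation}\label{eq:SE}
\lim_{n\to\infty}\big(\phi(\bz_{1:T})-\EE\phi(\bZ_{1:T})\big)=0
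\quad\text{almost surely.}
\end{equation}
\end{theorem}

This is \cite[Theorem 2.9]{LWF} without its hypothesis
$\lambda_{\min}(\bSigma_t)>c$.

\subsection{State evolution and universality for Lipschitz AMP}

\begin{definition}\label{def:approx}
A set of functions $\cF=\bigsqcup_{t=0}^T\cF_t$ is {\bf BCP-approximable} if, for
all $C_0,\epsilon>0$, there are sets of polynomial maps $\cP=\bigsqcup_t\cP_t$ and
$\cQ=\bigsqcup_t\cQ_t$ as follows. The set $\cP$ is BCP-representable, and so is
$\cP\cup\{q_1,q_2\}$ whenever $q_1,q_2\in\cQ_t$, $t\geq1$, have degrees bounded in
$n$. For each $f\in\cF_t$ and each (possibly $n$-dependent) covariance
$\bSigma\in\RR^{t\times t}$ with $\|\bSigma\|_\op<C_0$, there is an
{\bf approximant} $p\in\cP_t$ such that, with $\bZ\sim\cN(0,\bSigma\otimes\Id_n)$:
\begin{enumerate}
\item $\EE\|f(\bZ)-p(\bZ)\|_n^2<\epsilon$.
\item If $t\geq1$ and a random $\bz\in\RR^{n\times t}$ satisfies
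$\ip{q_1(\bz)}{q_2(\bz)}-\EE\ip{q_1(\bZ)}{q_2(\bZ)}\to0$ a.s.\ for all
$q_1,q_2\in\cQ_t$ of bounded degree, then
$\limsup_n\|f(\bz)-p(\bz)\|_n^2<\epsilon$ a.s.
\end{enumerate}
\end{definition}

This is \cite[Definition 2.10]{LWF}, omitting the requirement that $p$ depend only
on the columns on which $f$ depends.\footnote{In \cite{LWF}, the representability
of $\cP\cup\{q_1,q_2\}$ is worded inside condition (2). It is used there as a
guaranteed property of $\cQ$ (in the proof of Lemma D.1) and is checked in each
example, so we state it as one.}

\begin{theorem}\label{thm:lip}
Let $\phi=\ip{\phi_1}{\phi_2}$. Suppose that
$\cF=\{f_0,\ldots,f_{T-1},\phi_1,\phi_2\}$ is BCP-approximable and that, for a
constant $L$, every $f\in\cF$ satisfies
\begin{equation}\label{eq:lip}
\|f(0)\|_n\leq L,\qquad\|f(\bx)-f(\by)\|_n\leq L\|\bx-\by\|_n.
\end{equation}
For $1\leq t<T$, suppose that $f_t$ depends only on the columns in a set
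$S_t\subseteq[t]$ for which $\bSigma_t[S_t,S_t]$ is non-singular. Then
\eqref{eq:SE} holds under Assumption \ref{as:W}.
\end{theorem}

This is \cite[Theorem 2.12]{LWF}, with non-singularity in place of the uniform
bound $\lambda_{\min}(\bSigma_t[S_t,S_t])>c$. Non-singularity serves only to make
$f_t$ a.s.\ differentiable at $\bZ_{1:t}$, so that $b_{t+1,s}$ is defined.

\section{Proof ideas}\label{sec:ideas}

We reduce Theorem \ref{thm:poly} to an elementary lemma and two propositions,
proved in Appendices \ref{app:net}--\ref{app:gauss}. Theorem \ref{thm:lip} is
deduced in Appendix \ref{app:lip}. Until then, we fix a set $\cT$ with the BCP that
represents $f_0,\ldots,f_{T-1},\phi_1,\phi_2$. We first enlarge the class of test
functions so that it is closed under differentiation.

\begin{definition}
Let $\cS$ be a list of further labels, each of which is $\bW$ or a vector variable.
Consider a connected even network with $k\geq0$ unlabeled edges of order one,
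called {\bf legs}, and all other labels in $\cT\cup\cS$. Its value is the tensor of
order $k$ whose entry $[j_1,\ldots,j_k]$ is obtained by labeling the legs with
$\be_{j_1},\ldots,\be_{j_k}$. We write $\Net_k(\cS)$ for the set of linear
combinations of a fixed number of such values, with deterministic $O(1)$
coefficients.
\end{definition}

For example, a single vertex with two legs has value $\Id_n$.

\begin{lemma}\label{lem:unroll}
The entries of $\bSigma_T$ and the coefficients $b_{ts}$ are $O(1)$. Furthermore
$n\phi\in\Net_0(\bx_{1:T})$ and $n\phi(\bz_{1:T})\in\Net_0(\bW)$.
\end{lemma}

\subsection{Cumulant analysis of tensor networks}

The first proposition contains all the combinatorial estimates of the proof.

\begin{proposition}\label{prop:cum}
Let $\bW$ satisfy Assumption \ref{as:W}, let $\bW'\sim\GOE(n)$, and let
$X=X(\bW)\in\Net_0(\bW)$. Then
\[\EE X=O(n),\qquad\EE(X-\EE X)^4=O(n^2),\qquad
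\EE X(\bW)-\EE X(\bW')=O(\sqrt n).\]
\end{proposition}

In a cumulant of $X$, the edges labeled $\bW$ fuse into deterministic edges of two
kinds. A \emph{flat} edge is labeled $\bone\bone^\top/n$. Deleting it produces a
factor $1/n$, which pays for the one new component that may appear. A \emph{small}
edge has a label of Frobenius norm $O(n^{-1/2})$, and only these edges depend on
the law of $\bW$. Any term containing one is smaller by a factor $n^{-1/2}$.

\subsection{State evolution for Gaussian matrices}

The second proposition identifies the mean.

\begin{proposition}\label{prop:gauss}
If $\bW\sim\GOE(n)$, then $\EE\psi(\bz_{1:T})-\EE\psi(\bZ_{1:T})=o(n)$ for every
$\psi\in\Net_0(\bx_{1:T})$.
\end{proposition}

The moments of $\bZ_{1:t}$ are determined by Stein's identity
\begin{equation}\label{eq:steinZ}
\EE\ip{\bZ_r}{g(\bZ_{1:t})}=\sum_{s=1}^t\bSigma_t[r,s]\,
\EE\tr\partial_sg(\bZ_{1:t})\qquad(r\leq t),
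\end{equation}
which holds for every polynomial $g$, even if $\bSigma_t$ is singular. We show that
$\bz_{1:t}$ approximately obeys the same identity, with $\partial_s$ replaced by
the response to a field added at step $s$. For $s=t$ the response equals the
partial derivative, and subtracting from $\bz_t$ its regression on the earlier
iterates removes the terms $s<t$. This identifies the moments of $\bz_{1:t}$.
Comparing the two identities at $g=f_t$ then shows that the next Onsager correction
is the right one.

\begin{proof}[Proof of Theorem \ref{thm:poly}]
By Lemma \ref{lem:unroll}, $X(\bW)=n\phi(\bz_{1:T})$ belongs to $\Net_0(\bW)$. The
polynomial $X$ does not depend on the law of $\bW$. The fourth-moment bound in
Proposition \ref{prop:cum} and the Borel--Cantelli lemma give $(X-\EE X)/n\to0$
a.s. By Propositions \ref{prop:cum} and \ref{prop:gauss},
\[\EE X(\bW)=\EE X(\bW')+O(\sqrt n)=n\,\EE\phi(\bZ_{1:T})+o(n).\qedhere\]
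\end{proof}

\appendix

\section{Elementary properties of tensor networks}\label{app:net}

\begin{lemma}\label{lem:closure}
The classes $\Net_k=\Net_k(\cS)$ have the following properties.
\begin{enumerate}[(a)]
\item Each label of order $k$ in $\cT\cup\cS$ belongs to $\Net_k$. Contracting an
element of $\Net_k$ with an element of $\Net_l$ along one index gives an element of
$\Net_{k+l-2}$, and $\Tr$ maps $\Net_2$ to $\Net_0$.
\item Differentiation in a vector variable maps $\Net_k$ to $\Net_{k+1}$.
Substituting elements of $\Net_1(\cS)$ for variables $\bx_{1:t}$ maps
$\Net_k(\cS,\bx_{1:t})$ to $\Net_k(\cS)$.
\item Let $\psi\in\Net_0$ be the value of one network in which the vector variable
$\bx$ occurs. Then $\psi=\bx^\top g$ for some $g\in\Net_1$ such that, for every
vector variable $\bx'$, $\Tr\partial_{\bx'}g$ is a (possibly empty) sum of values
of connected even networks. Each has the labels of $\psi$, less one copy of $\bx$
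and one copy of $\bx'$.
\end{enumerate}
\end{lemma}

\begin{proof}
A label of order $k$ is the value of one edge on $k$ distinct vertices, with a leg
at each. Since $\sum_j\be_j[i_v]\be_j[i_w]=\ind\{i_v=i_w\}$, contracting two legs
$(v)$ and $(w)$ amounts to deleting them and merging $v$ with $w$. This keeps all
degrees even. It disconnects nothing, because edges of order one play no role in
connectivity, and it joins two networks if the legs lie in different ones. This
proves (a).

By the product rule, the derivative in $\bx$ is a sum over the edges labeled $\bx$,
where in each term that edge becomes a leg. To substitute a vector for $\bx$, turn
every edge labeled $\bx$ into a leg and contract it with that vector. This proves
(b). For (c), define $g$ by turning one edge labeled $\bx$ into a leg, and apply
these descriptions of the derivative and the trace.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:unroll}]
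By Lemma \ref{lem:closure}(a), $f_t\in\Net_1(\bx_{1:t})$ and
$n\phi\in\Net_0(\bx_{1:T})$. The BCP gives $\bSigma_1=O(1)$. Suppose that
$\bSigma_t=O(1)$. Then $\EE\psi(\bZ_{1:t})=O(n)$ for every network value
$\psi\in\Net_0(\bx_{1:t})$, by induction on the number of edges labeled by
variables. Indeed, if there are none then this is the BCP, and otherwise Lemma
\ref{lem:closure}(c) and \eqref{eq:steinZ} lower their number by two. Applying this
to $f_r^\top f_s$ and $\Tr\partial_sf_t$ shows that $\bSigma_{t+1}$ and $b_{t+1,s}$
are $O(1)$.

As the $b_{ts}$ are bounded, Lemma \ref{lem:closure}(a,b) applied along
\eqref{eq:AMP} gives $\bu_t,\bz_t\in\Net_1(\bW)$, and then
$n\phi(\bz_{1:T})\in\Net_0(\bW)$.
\end{proof}

\section{Cumulant analysis of tensor networks}\label{app:cum}

Call an edge of order two {\bf small} if it is labeled by a deterministic matrix
$\bDelta$, not taken from $\cT$, with $\|\bDelta\|_\Fro=O(n^{-1/2})$. We will twice
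use the fact that deleting an edge of order two adds at most one connected
component.

\begin{lemma}\label{lem:small}
Let $G$ be a connected network with $h\geq1$ small edges and all other labels in
$\cT$. If every vertex that is not on a small edge has even degree, then
$\val(G)=O(\sqrt n)$.
\end{lemma}

\begin{proof}
Let $U$ be the set of vertices on small edges. Deleting these edges leaves
components $G_1,\ldots,G_r$ with $r\leq h+1$, and each $G_j$ meets $U$ in a
non-empty set $U_j$. Let $\bA_j[\bi_{U_j}]$ be the sum defining $\val(G_j)$, with
the indices in $U_j$ held fixed. Then $\|\bA_j\|_\Fro^2$ is the value of two copies
of $G_j$ glued along $U_j$. That network is connected and even, so
$\|\bA_j\|_\Fro^2=O(n)$ by the BCP. By Cauchy--Schwarz, and because $\bi\in[n]^U$
is determined by its restrictions $\bi_e$ to the small edges,
\[|\val(G)|=\bigg|\sum_{\bi\in[n]^U}\prod_{e\text{ small}}\bDelta_e[\bi_e]
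\prod_{j=1}^r\bA_j[\bi_{U_j}]\bigg|
\leq\prod_{e\text{ small}}\|\bDelta_e\|_\Fro\prod_{j=1}^r\|\bA_j\|_\Fro
=O\big(n^{-h/2}\,n^{(h+1)/2}\big).\qedhere\]
\end{proof}

Write $\kappa(\cdot,\ldots,\cdot)$ for joint cumulants and $\kappa_m(X)$ for the
$m$-th cumulant of $X$. Joint cumulants are multilinear, and vanish when their
arguments split into two independent groups. The formula of Leonov and Shiryaev
\cite{LS} states that if $E=E_1\sqcup\cdots\sqcup E_m$ is a finite union of
non-empty finite sets and the variables $(Y_e)_{e\in E}$ have all moments, then
\begin{equation}\label{eq:LS}
\kappa\bigg(\prod_{e\in E_1}Y_e,\ldots,\prod_{e\in E_m}Y_e\bigg)
=\sum_\pi\prod_{B\in\pi}\kappa(Y_e:e\in B).
\end{equation}
The sum is over the partitions $\pi$ of $E$ that \emph{connect} $E_1,\ldots,E_m$,
meaning that the join of $\pi$ and $\{E_1,\ldots,E_m\}$ has one block.

\begin{proof}[Proof of Proposition \ref{prop:cum}]
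By linearity and Minkowski's inequality, we may take $X=\val(G)$ for one connected
even network $G$. We may assume that $\bW$ occurs in $G$, as otherwise the claims
follow from the BCP. Since $\EE(X-\EE X)^4=\kappa_4(X)+3\kappa_2(X)^2$, it suffices
to show for each $m\geq1$ that
\begin{equation}\label{eq:cum}
\kappa_m(X(\bW))=O(n),\qquad\kappa_m(X(\bW))-\kappa_m(X(\bW'))=O(\sqrt n).
\end{equation}

{\bf Cumulants of the entries.} Set
$\bK_k[i,j]=\kappa_k(\bW[i,j])/(1+\ind\{i=j\})^{k-1}$. By independence,
\begin{equation}\label{eq:entries}
\kappa\big(\bW[i_1,j_1],\ldots,\bW[i_k,j_k]\big)=\bK_k[i_1,j_1]\prod_{a=2}^k
\Big(\ind\{(i_a,j_a)=(i_1,j_1)\}+\ind\{(i_a,j_a)=(j_1,i_1)\}\Big).
\end{equation}
Write $\bK_2=\bone\bone^\top/n+\bDelta_2$, and $\bK_k=\bDelta_k$ for $k\neq2$. By
Assumption \ref{as:W}, $\bDelta_1=0$, the matrix $\bDelta_2$ is diagonal with
entries $O(1/n)$, and $\bDelta_k$ has entries $O(n^{-3/2})$ for $k\geq3$. Hence
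$\|\bDelta_k\|_\Fro=O(n^{-1/2})$ for every $k$. For the GOE, every $\bDelta_k$ is
zero.

{\bf Expansion.} Take $m$ disjoint copies of $G$, and let $E_a$ be the set of edges
labeled $\bW$ in the $a$-th copy. Expand $\kappa_m(X)$ by multilinearity and
\eqref{eq:LS}, insert \eqref{eq:entries}, and multiply out. This expresses
$\kappa_m(X)$ as a sum of a fixed number of values $\val(H)$. Each $H$ is built
from the $m$ copies and a connecting partition $\pi$ in two moves:
\begin{enumerate}[(i)]
\item For each block $B\in\pi$, choose orientations for its edges and superimpose
them, merging the corresponding endpoints.
\item Replace these $|B|$ parallel edges by one edge. It is either a small edge
labeled $\bDelta_{|B|}$ or, only if $|B|=2$, a {\bf flat} edge labeled
$\bone\bone^\top/n$.
\end{enumerate}
The network $H$ is connected, because $G$ is connected and $\pi$ connects the
copies. After (i), all degrees are still even. A flat edge replaces two parallel
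edges, which together contribute an even number to each degree. So every vertex of
$H$ that is not on a small edge occurs an even number of times in the edges labeled
from $\cT$.

{\bf Bound.} Delete the flat edges of $H$, say $\ell$ in number. This extracts a
factor $n^{-\ell}$ and leaves at most $\ell+1$ components, over which the value
factorizes. A component without small edges is even, so its value is $O(n)$ by the
BCP. Any other component has value $O(\sqrt n)$ by Lemma \ref{lem:small}. Thus
$\val(H)=O(n)$ always, and $\val(H)=O(\sqrt n)$ if $H$ has a small edge. The terms
without small edges sum to $\kappa_m(X(\bW'))$. This proves \eqref{eq:cum}.
\end{proof}

\section{State evolution for Gaussian matrices}\label{app:gauss}

Throughout this appendix, $\bW\sim\GOE(n)$.

\subsection{Integration by parts}

Add external fields $\bh_1,\ldots,\bh_T\in\RR^n$ to the algorithm, keeping the same
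coefficients:
\[\bz_t=\bW\bu_t-\sum_{s<t}b_{ts}\bu_s+\bh_t,\qquad\bu_{t+1}=f_t(\bz_{1:t}).\]
Let $D_s$ denote the Jacobian in $\bh_s$. The fields serve only to define these
derivatives, and all expressions are evaluated at $\bh_{1:T}=0$. For
$g\in\Net_1(\bx_{1:t})$, Lemma \ref{lem:closure} shows that
$g(\bz_{1:t})\in\Net_1(\bW,\bh_{1:T})$, and hence that
$D_s[g(\bz_{1:t})]\in\Net_2(\bW)$. By Proposition \ref{prop:cum}, the
{\bf responses}
\[\rho_s(g)=\EE\tr D_s[g(\bz_{1:t})]\]
are $O(1)$. The field $\bh_t$ translates $\bz_t$ and does not affect earlier
iterates, so
\begin{equation}\label{eq:last}
\rho_t(g)=\EE\tr\partial_tg(\bz_{1:t})\qquad\text{for }g\in\Net_1(\bx_{1:t}).
\end{equation}
We measure the difference between responses and Onsager coefficients by the vectors
\[\bd_r=\sum_{s<r}\big(\rho_s(f_{r-1})-b_{rs}\big)\bu_s\qquad(1\leq r\leq T).\]

\begin{lemma}\label{lem:ibp}
For $1\leq r\leq t\leq T$ and $g\in\Net_1(\bx_{1:t})$,
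\[\EE\ip{\bz_r}{g(\bz_{1:t})}=\sum_{s=1}^t\EE\ip{\bu_r}{\bu_s}\,\rho_s(g)
+\EE\ip{\bd_r}{g(\bz_{1:t})}+O(1/n).\]
\end{lemma}

\begin{proof}
Let $F$ be a scalar polynomial in $\bz_{1:t}$. By Gaussian integration by parts,
$\EE[\bW[i,j]F]$ is $1/n$ times the expected derivative of $F$ as $\bW$ moves in
the direction $\bM=\be_i\be_j^\top+\be_j\be_i^\top$. This includes the case $i=j$.
Moving $\bW$ in the direction $\bM$ gives the same linearized recursion as moving
each $\bh_s$ in the direction $\bM\bu_s$. Therefore
\[\EE\big[\bW[i,j]F\big]=\frac1n\sum_{s=1}^t\EE\bigg[
\bu_s[j]\frac{\partial F}{\partial\bh_s[i]}
+\bu_s[i]\frac{\partial F}{\partial\bh_s[j]}\bigg].\]
Put $\bv=g(\bz_{1:t})$, take $F=\bv[i]\bu_r[j]/n$, and sum over $i,j$. This gives
\begin{align*}
\EE\ip{\bW\bu_r}{\bv}
&=\sum_{s=1}^t\EE\Big[\ip{\bu_r}{\bu_s}\tr D_s\bv+\ip{\bu_s}{\bv}\tr D_s\bu_r\Big]\\
&\qquad+\frac1n\sum_{s=1}^t
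\EE\Big[\ip{\bu_s}{(D_s\bv)\bu_r}+\ip{\bu_s}{(D_s\bu_r)\bv}\Big].
\end{align*}
Every inner product and trace on the right has the form $X/n$ with
$X\in\Net_0(\bW)$. By Proposition \ref{prop:cum}, it has mean $O(1)$ and variance
$O(1/n)$. So the second line is $O(1/n)$, and the expectation of each product in
the first line factorizes up to $O(1/n)$. Finally, $\EE\tr D_s\bu_r$ equals
$\rho_s(f_{r-1})$ for $s<r$ and is zero for $s\geq r$. Subtracting
$\sum_{s<r}b_{rs}\EE\ip{\bu_s}{\bv}$ from both sides proves the lemma.
\end{proof}

\subsection{Concluding the proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
The claim concerns a deterministic sequence, and $\bSigma_T$ is bounded. It is
therefore enough to prove it along any subsequence on which $\bSigma_T$ converges.
Let $\bar\bSigma_t$ be the limit of $\bSigma_t$. We prove the following by
induction on $t=0,\ldots,T$, where (II$_t$) is asserted only for $t<T$.
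\begin{itemize}
\item[(I$_t$)] $\EE\psi(\bz_{1:t})-\EE\psi(\bZ_{1:t})=o(n)$ for all
$\psi\in\Net_0(\bx_{1:t})$.
\item[(II$_t$)] $\EE\|\bd_{t+1}\|_n^2=o(1)$.
\end{itemize}
For $t=0$, the function $\psi$ is constant and $\bd_1=0$. Let $t\geq1$, and assume
both statements at all earlier times. For $r,s\leq t$, statement (I$_{t-1}$) with
$\psi=f_{r-1}^\top f_{s-1}$ gives
\begin{equation}\label{eq:gram}
\EE\ip{\bu_r}{\bu_s}=\bar\bSigma_t[r,s]+o(1).
\end{equation}
For $g\in\Net_1(\bx_{1:t})$, Proposition \ref{prop:cum} gives
$\EE\|g(\bz_{1:t})\|_n^2=O(1)$. So $\EE\ip{\bd_r}{g(\bz_{1:t})}=o(1)$ by
(II$_{r-1}$) and Cauchy--Schwarz, and Lemma \ref{lem:ibp} becomes
\begin{equation}\label{eq:steinz}
\EE\ip{\bz_r}{g(\bz_{1:t})}=\sum_{s=1}^t\bar\bSigma_t[r,s]\,\rho_s(g)+o(1)
\qquad(r\leq t).
\end{equation}
In \eqref{eq:steinZ} we may also replace $\bSigma_t$ by $\bar\bSigma_t$ at a cost
of $o(1)$, since $\EE\tr\partial_sg(\bZ_{1:t})=O(1)$ by the proof of Lemma
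\ref{lem:unroll}.

{\bf Proof of (I$_t$).} There are $\ba\in\RR^t$ and $\gamma\in\RR$ with
\[\ba[t]=1,\qquad\bar\bSigma_t\,\ba=(0,\ldots,0,\gamma)^\top.\]
To see this, view $\bar\bSigma_t$ as the Gram matrix of $t$ vectors, and subtract
from the last one its projection onto the span of the others. Define the new
variable $\by=\sum_r\ba[r]\bx_r$. Take this linear combination of the identities
\eqref{eq:steinz} and use \eqref{eq:last}, and take the same combination of
\eqref{eq:steinZ}. We find that for every $g\in\Net_1(\bx_{1:t})$,
\begin{equation}\label{eq:innov}
\EE[\by^\top g]=\gamma\,\EE[\Tr\partial_tg]+o(n)\qquad
\text{both at }\bx_{1:t}=\bz_{1:t}\text{ and at }\bx_{1:t}=\bZ_{1:t}.
\end{equation}

By Lemma \ref{lem:closure}(b), $\Net_k(\bx_{1:t})=\Net_k(\bx_{1:t-1},\by)$. In the
variables $(\bx_{1:t-1},\by)$, the Jacobian in $\by$ is $\partial_t$. By linearity,
let $\psi$ be the value of one network in these variables, and induct on the number
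of edges labeled $\by$. If there are none, apply (I$_{t-1}$). Otherwise Lemma
\ref{lem:closure}(c) gives $\psi=\by^\top g$, where $\Tr\partial_tg$ is a sum of
network values with two fewer such edges. The right sides of \eqref{eq:innov} at
$\bz_{1:t}$ and $\bZ_{1:t}$ then agree up to $o(n)$, and hence so do the left
sides.

{\bf Proof of (II$_t$).} Define $\bdelta\in\RR^t$ by
$\bdelta[s]=\rho_s(f_t)-b_{t+1,s}$, which is $O(1)$. Take $g=f_t$ in
\eqref{eq:steinz} and in \eqref{eq:steinZ}. The left sides agree up to $o(1)$ by
(I$_t$), so subtracting gives $\bar\bSigma_t\bdelta=o(1)$. By \eqref{eq:gram},
\[\EE\|\bd_{t+1}\|_n^2=\bdelta^\top\bar\bSigma_t\bdelta+o(1)=o(1).\]
This completes the induction, and (I$_T$) is the proposition.
\end{proof}

\section{Polynomial approximation}\label{app:lip}

Under Assumption \ref{as:W}, one has $\PP[\|\bW\|_\op>3]\leq n^{-2}$ for all large
$n$; see \cite[Definition 2.2 and Theorem 2.9]{BK}. Hence
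\begin{equation}\label{eq:norm}
\|\bW\|_\op\leq3\quad\text{a.s.\ for all large }n.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lip}]
By \eqref{eq:lip}, we have $|b_{ts}|\leq L$ and
$\|f(\bx)\|_n\leq L(1+\|\bx\|_n)$ for $f\in\cF$. The latter bound gives
$\bSigma_T=O(1)$ by induction. Fix $C_0>1+\sup_n\|\bSigma_T\|_\op$, and for
$\epsilon>0$ let $\cP,\cQ$ be as in Definition \ref{def:approx}. For a possibly
random quantity $a$ depending on $n$ and $\epsilon$, write $a\approx0$ if, for each
small $\epsilon$, $\limsup_n|a|\leq\iota(\epsilon)$ a.s., where $\iota$ is
deterministic and $\iota(\epsilon)\to0$ as $\epsilon\to0$.

{\bf Step 1: The auxiliary algorithm.} We define an AMP algorithm with
non-linearities $p_t\in\cP_t$, and mark its iterates and state evolution by tildes.
Let $p_0$ be the approximant of $f_0$. The functions $p_0,\ldots,p_{t-1}$ determine
$\tilde\bSigma_t$, and we let $p_t$ be the approximant of $f_t$ for this
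covariance. At $t=T$ we instead take the approximants $\tilde\phi_1,\tilde\phi_2$
of $\phi_1,\phi_2$. We claim that
\begin{equation}\label{eq:Sigmaclose}
\|\tilde\bSigma_t-\bSigma_t\|_\op\approx0\qquad(1\leq t\leq T).
\end{equation}
In particular $\|\tilde\bSigma_t\|_\op<C_0$ for small $\epsilon$ and large $n$, so
the approximants exist. (For the finitely many other $n$, use the approximants for
$\bSigma_t$.)

For $t=1$, the claim follows from $\|f_0-p_0\|_n^2<\epsilon$. Assume it up to time
$t$. Couple $\bZ_{1:t}=\bXi\bSigma_t^{1/2}$ and
$\tilde\bZ_{1:t}=\bXi\tilde\bSigma_t^{1/2}$, where $\bXi\in\RR^{n\times t}$ has
i.i.d.\ standard Gaussian entries. The matrix square root is uniformly continuous
on bounded sets of positive semidefinite matrices. So by \eqref{eq:lip} and
Definition \ref{def:approx}(1), each $f\in\cF_s$ with $s\leq t$ and its chosen
approximant $p$ satisfy, for large $n$,
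\begin{equation}\label{eq:L2close}
\EE\|f(\bZ_{1:s})-p(\tilde\bZ_{1:s})\|_n^2
\leq2L^2\|\bSigma_t^{1/2}-\tilde\bSigma_t^{1/2}\|_\Fro^2+2\epsilon\approx0.
\end{equation}
If $t<T$, Cauchy--Schwarz now gives \eqref{eq:Sigmaclose} at time $t+1$.

Theorem \ref{thm:poly} applies to the first $t$ steps of the auxiliary algorithm,
with any test functions $q_1,q_2\in\cQ_t$ of bounded degree. Hence by Definition
\ref{def:approx}(2), each $f\in\cF_t$ and its chosen approximant $p$ satisfy
$\|f(\tilde\bz_{1:t})-p(\tilde\bz_{1:t})\|_n\approx0$. Together with
\eqref{eq:lip}, this shows that
\begin{equation}\label{eq:transfer}
\|\bz_{1:t}-\tilde\bz_{1:t}\|_n\approx0\quad\Longrightarrow\quad
\|f(\bz_{1:t})-p(\tilde\bz_{1:t})\|_n\approx0.
\end{equation}

{\bf Step 2: The Onsager corrections.} Fix $1\leq t<T$, and set
$\bb=(b_{t+1,s})_{s\leq t}$ and $\tilde\bb=(\tilde b_{t+1,s})_{s\leq t}$. The
function $f_t$ is Lipschitz and a.s.\ differentiable at $\bZ_{1:t}$. Gaussian
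integration by parts in $\bXi$ and the chain rule give
\[\bSigma_t^{1/2}\bb=n^{-1}\EE[\bXi^\top f_t(\bZ_{1:t})],\qquad
\tilde\bSigma_t^{1/2}\tilde\bb=n^{-1}\EE[\bXi^\top p_t(\tilde\bZ_{1:t})].\]
By \eqref{eq:L2close} and Cauchy--Schwarz,
$\|\tilde\bSigma_t^{1/2}\tilde\bb-\bSigma_t^{1/2}\bb\|_2\approx0$. Since the
entries of $\bb$ are bounded by $L$, it follows that
$\|\tilde\bSigma_t^{1/2}(\tilde\bb-\bb)\|_2\approx0$. For fixed $\epsilon$, the
vector $\tilde\bb$ is bounded in $n$ by Lemma \ref{lem:unroll}, and
$\ip{\tilde\bu_r}{\tilde\bu_s}-\tilde\bSigma_t[r,s]\to0$ a.s.\ by Theorem
\ref{thm:poly}. Therefore
\begin{equation}\label{eq:onsclose}
\bigg\|\sum_{s=1}^t(\tilde b_{t+1,s}-b_{t+1,s})\tilde\bu_s\bigg\|_n^2
=\|\tilde\bSigma_t^{1/2}(\tilde\bb-\bb)\|_2^2+o(1)\approx0.
\end{equation}

{\bf Step 3: Comparison.} We show by induction that
$\|\bu_t-\tilde\bu_t\|_n\approx0$ and $\|\bz_t-\tilde\bz_t\|_n\approx0$. For $t=1$,
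this follows from $\|f_0-p_0\|_n^2<\epsilon$ and \eqref{eq:norm}. If it holds up to
time $t<T$, then \eqref{eq:transfer} gives
$\|\bu_{t+1}-\tilde\bu_{t+1}\|_n\approx0$. Moreover,
\[\bz_{t+1}-\tilde\bz_{t+1}=\bW(\bu_{t+1}-\tilde\bu_{t+1})
-\sum_{s=1}^tb_{t+1,s}(\bu_s-\tilde\bu_s)
+\sum_{s=1}^t(\tilde b_{t+1,s}-b_{t+1,s})\tilde\bu_s,\]
so $\|\bz_{t+1}-\tilde\bz_{t+1}\|_n\approx0$ by \eqref{eq:norm} and
\eqref{eq:onsclose}.

Finally, put $\tilde\phi=\ip{\tilde\phi_1}{\tilde\phi_2}$. By \eqref{eq:lip} and
\eqref{eq:norm}, the quantities $\|\phi_a(\bz_{1:T})\|_n$ and
$\EE\|\phi_a(\bZ_{1:T})\|_n^2$ for $a=1,2$ are bounded by a constant, a.s.\ for all
large $n$. Cauchy--Schwarz, with \eqref{eq:transfer} and \eqref{eq:L2close} at
$t=T$, then gives
\[\phi(\bz_{1:T})-\tilde\phi(\tilde\bz_{1:T})\approx0,\qquad
\EE\tilde\phi(\tilde\bZ_{1:T})-\EE\phi(\bZ_{1:T})\approx0.\]
By Theorem \ref{thm:poly},
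$\tilde\phi(\tilde\bz_{1:T})-\EE\tilde\phi(\tilde\bZ_{1:T})\to0$ a.s. Adding the
three statements gives $\phi(\bz_{1:T})-\EE\phi(\bZ_{1:T})\approx0$. This quantity
does not depend on $\epsilon$, so letting $\epsilon\to0$ along a sequence proves
\eqref{eq:SE}.
\end{proof}

\end{document}
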